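\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uhat}{\widehat{u}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\EE}{E}

\title{Monotone Biased Assimilation under Random Interventions:\\
A Sharp Threshold at Five Topics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the geometric model of polarization, an opinion on $d$ topics is a unit
vector $u$, and a public intervention $v$ turns it to the direction of
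$u+f(\langle u,v\rangle)v$. Uniformly random interventions are known to polarize
a population in every dimension when the response $f$ is linear or a multiple of
the sign function. We determine how far this extends to general nondecreasing
responses. For $2\le d\le 5$, every nontrivial odd nondecreasing $f$ polarizes,
whatever its strength and with no continuity assumption. The number five is
sharp: a small multiple of $x^{11}$ fails to polarize for every $d\ge 6$. In any
dimension the outcome is decided by the sign of an explicit integral, provided
that it is nonzero. Among the power laws $\eta\sgn(x)|x|^p$, the two previously
studied cases $p=0$ and $p=1$ are the only ones that polarize in all dimensions.
Under the others, for large $d$, two opinions that are not equal or opposite
spend most of their time nearly orthogonal.
\end{abstract}

\section{Introduction}

People tend to accept messages that agree with their views and to react against
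the others. This tendency, called \emph{biased assimilation}~\cite{LRL79}, is a
standard explanation of opinion polarization. Hązła, Jin, Mossel and
Ramnarayan~\cite{HJMR} turned the explanation into a theorem. In their model
agents hold opinions on several topics and never talk to each other, yet a
common stream of random messages splits them into two antipodal camps.

The theorem assumes that the response to a message is exactly proportional to
the agent's agreement with it. Biased assimilation, on the other hand, is a
qualitative assumption: more agreement produces a more favorable response. If
the model is to explain polarization, we need to know whether the qualitative
assumption suffices. Gaitonde, Kleinberg and Tardos~\cite{GKT21} asked whether
strong polarization is a general phenomenon or a feature of the original
formulation. They proved it for a second response, the sign function. Together
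with later results on peer interactions~\cite{ABH24,ABH25}, this suggests that
neither the shape of the response nor the number of topics matters much.

We show that the answer depends on the number of topics. With at most five, all
nondecreasing responses that treat agreement and disagreement symmetrically
polarize under uniformly random messages. With six or more this is false. With
many topics, a nonlinear response can even dissolve two nearly perfect camps
into a population of nearly uncorrelated opinions.

\subsection{Model definition}

Fix $d\ge 2$. A \emph{rule} is a bounded Borel function $f:[-1,1]\to\R$ that
satisfies $f(0)=0$ and $xf(x)\ge 0$, and is not zero almost everywhere. An
intervention $v\in S^{d-1}$ changes an opinion $u\in S^{d-1}$ to
\begin{align}\label{eq:update}
  F_v(u)=\frac{u+f(x)v}{r(x)}\;,\qquad\text{where}\quad
  x=\langle u,v\rangle\;,\quad r(x)=\sqrt{1+2xf(x)+f(x)^2}\;.
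\end{align}
With $M:=\sup|f|$ we have $1\le r\le 1+M$. There are $n$ agents, who start from
arbitrary opinions $u_i^{(1)}$ and update by
$u_i^{(t+1)}=F_{v^{(t)}}(u_i^{(t)})$. Unless we say otherwise, the interventions
$v^{(1)},v^{(2)},\ldots$ are independent and uniform on $S^{d-1}$.

Only the angle between the opinion and the intervention is affected. If
$u=\cos\theta\cdot v+\sin\theta\cdot\omega$ for $\theta\in[0,\pi]$ and a unit
vector $\omega\perp v$, then $F_v(u)=\cos g\cdot v+\sin g\cdot\omega$, where
$g=g(\theta)\in[0,\pi]$ is given by
\begin{align}\label{eq:g}
  \cos g=\frac{x+f(x)}{r(x)}\;,\qquad\qquad \sin g=\frac{\sin\theta}{r(x)}\;.
\end{align}

\begin{definition}
A rule is \emph{monotone} if it is nondecreasing, and \emph{symmetric} if
$f(-x)=-f(x)$ for almost every $x$. It is \emph{order-preserving} if there is
$\kappa>0$ such that $g(\theta_2)-g(\theta_1)\ge\kappa(\theta_2-\theta_1)$ for
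all $0\le\theta_1\le\theta_2\le\pi$.
\end{definition}

Under an order-preserving rule, the agent who agreed more with a message before
hearing it also agrees more afterwards. We check in Section~\ref{sec:notation}
that monotone rules have this property.

We say that a rule \emph{polarizes} in dimension $d$ if, for all initial
opinions, almost surely each pair of agents satisfies
$\|u_i^{(t)}-u_j^{(t)}\|\to0$ or $\|u_i^{(t)}+u_j^{(t)}\|\to0$. It \emph{reaches
consensus} if the first alternative always holds. When a symmetric rule polarizes
and the initial opinions are iid from a centrally symmetric law, the two camps
have nearly equal sizes with high probability for large $n$, by the argument
of~\cite[Remark~3.1]{HJMR}.

\subsection{Example}

For $p\ge0$ and $\eta>0$, consider the \emph{power rule}
\[
  f_{p,\eta}(x)=\eta\sgn(x)|x|^p\;.
\]
It is monotone and symmetric. The case $p=1$ is the model of~\cite{HJMR} and
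$p=0$ is the signed model of~\cite{GKT21}. For $p>1$ the agents pay little
attention to messages that are only loosely related to their views. For such $p$
and weak interventions, we will find that polarization holds below, and fails
above, the dimension
\begin{align}\label{eq:dp}
  d_p=1+\frac{4p^2}{(p-1)^2}\;.
\end{align}
A weak cubic rule, for instance, polarizes on nine topics and does not polarize
on eleven. The value $d_p$ blows up as $p$ approaches the linear case, and it
decreases to $5$ as $p\to\infty$.

\subsection{Outline of our results}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let the interventions be independent and uniform.
\begin{enumerate}
\item If $2\le d\le5$, then every symmetric monotone rule polarizes, and every
monotone rule that is not symmetric reaches consensus.
\item There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, the symmetric
monotone rule $\eta x^{11}$ does not polarize in any dimension $d\ge6$. For any
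two initial opinions that are not equal or opposite, the angle between them
almost surely has no limit.
\end{enumerate}
\end{theorem}

In Section~\ref{sec:criterion} we treat \textbf{general rules}. We associate an
explicit integral $\Lambda_d(f)$ with each order-preserving rule. A negative
value gives polarization or consensus, at exponential rate $|\Lambda_d(f)|$. A
positive value keeps the opinions apart. For $C^2$ rules we also settle the value
zero.

In Section~\ref{sec:few} we consider \textbf{few topics} and prove the central
inequality: for monotone rules and $d\le5$, the rate $-\Lambda_d(f)$ is at least
one twelfth of the mean squared change of an opinion in one step.

In Section~\ref{sec:six} we prove that the \textbf{threshold is sharp}. We also
show that monotonicity is essential: for the larger class of order-preserving
rules, the threshold is exactly three topics.

In Section~\ref{sec:many} we turn to \textbf{many topics}. Here the agreement
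with a random message has order $1/\sqrt d$, and it is natural to measure
agreement and response in that unit. Among odd nondecreasing $C^1$ responses of
bounded slope on this scale, only the linear ones polarize for large $d$. Among
power rules, only $p=0$ and $p=1$ do.

\subsection{Design choices}

We keep the setting of~\cite[Theorem~3.1]{HJMR} and vary only the response. In
particular, all agents use one rule and hear the same messages. Uniform
interventions favor no opinion, so any alignment they produce can be attributed
to the rule. Remark~\ref{rem:robust} allows small, possibly strategic, deviations
from uniformity. We make no claims about distributions that are far from uniform,
or about the case $\Lambda_d(f)=0$ for rules that are not $C^2$.

\section{Related works}

As far as we know, polarization of the dynamics~\eqref{eq:update} in dimensions
$d\ge3$ had been proved for two families of rules. The linear rule is treated
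in~\cite{HJMR}, by showing that the angle between two opinions is a martingale.
The sign rule is treated in~\cite{GKT21}, for all intervention densities bounded
away from zero and infinity. We borrow a step from each paper: the reduction to a
``variance in the middle'' property from the first, and the use of L\'evy's
zero-one law from the second. General responses $f$ were considered
in~\cite{ABH24}, in a model where agents influence each other in pairs. Its
linear version polarizes in every dimension from all nonseparable
configurations~\cite{ABH25}. That model has no outside messages, and our negative
results do not apply to it. For biased assimilation on a single topic,
see~\cite{DGL13}.

The closest mathematical work concerns stochastic flows in continuous time. The
Lyapunov exponents of isotropic Brownian flows were computed by Le
Jan~\cite{LJ85} and Baxendale and Harris~\cite{BH86} in Euclidean space, and by
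Raimond~\cite{Rai99} on spheres. Raimond found that isotropic Brownian gradient
flows on $S^{d-1}$ are always stable for $d\le5$. Such flows describe smooth rules
in the limit of vanishing strength, so the number five originates there, and our
Proposition~\ref{prop:weak} is a discrete counterpart of his formula. For
synchronization of such flows see~\cite{CGS16} and, in connection with
transformers, \cite{ES26,ABMSR26}.

These results do not decide what happens at a fixed strength. In fact the direct
discrete analogue of Raimond's theorem is false: in dimensions four and five,
there are symmetric rules whose updates are bi-Lipschitz homeomorphisms and which
do not polarize (Proposition~\ref{prop:three}). What is new in
Theorem~\ref{thm:few} is that monotonicity of $f$ restores stability, at every
strength and without any regularity.

Some of our other tools have known precedents. The quantity $\Lambda_d(f)$ is a
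top Lyapunov exponent, and its reduction to a single integral by isotropy is used,
for example, in~\cite{LSSW03}. Controlling two trajectories by small powers of
their distance follows~\cite{BS88}, and the borderline case uses test functions
in the style of Lamperti~\cite{Lam60}. The Gaussian correlation function of
Section~\ref{sec:many} also governs the transition to chaos in wide random
neural networks~\cite{PLRSG16}.

\section{General rules: one integral decides the outcome}
\label{sec:criterion}

Let $f$ be order-preserving. Since $g$ is increasing, it is differentiable almost
everywhere, and so is $f(\cos\theta)=\sin\theta\cot g-\cos\theta$. Let $x$ and
$\xi$ be the first coordinates of independent uniform points of $S^{d-1}$ and
$S^{d-2}$, respectively. Define
\begin{align}\label{eq:Lambda}
  \Lambda_d(f):=\frac12\EE\log\frac{1+(s(x)^2-1)\xi^2}{r(x)^2}\;,
  \qquad\text{where}\quad
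  s(x):=\frac{1+xf(x)+(1-x^2)f'(x)}{r(x)}\;.
\end{align}

It suffices to follow two agents. Let $\alpha_t\in[0,\pi]$ be the angle between
their opinions. We define their \emph{gap} as $\Delta_t:=\sin\alpha_t$ if $f$ is
symmetric, and as $\Delta_t:=\sin(\alpha_t/2)$ otherwise. A zero gap almost
surely stays zero.

\begin{theorem}\label{thm:criterion}
Let $d\ge2$, let $f$ be order-preserving and let $\Delta_1>0$. Then
$\Lambda=\Lambda_d(f)$ is finite, and:
\begin{enumerate}
\item If $\Lambda<0$, then $\frac1t\log\Delta_t\to\Lambda$ almost surely. The rule
polarizes if it is symmetric and reaches consensus if it is not.
\item If $\Lambda>0$, then almost surely $\alpha_t$ has no limit. Moreover, there
are $C,\nu>0$, depending only on $d$ and $f$, such that
$\limsup_t\Pr[\Delta_t\le\eps]\le C\eps^\nu$ for every $\eps>0$.
\item If $\Lambda=0$ and $f\in C^2[-1,1]$, then almost surely $\alpha_t$ has no
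limit, but $\frac1T\sum_{t\le T}\EE\Delta_t\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:known}
The two known cases are easy to read off. For $f(x)=\eta x$, put
$c=2\eta+\eta^2$ and $y=\xi\sqrt{1-x^2}$, which has the same law as $x$. Then
\[
  \Lambda_d(f)=\frac12\EE\log\frac{1+cx^2+cy^2}{(1+cx^2)(1+cy^2)}<0\;.
\]
For the sign rule we have $s\le1<r$ almost everywhere, so again $\Lambda_d(f)<0$.
\end{remark}

\subsection{Notation and main ingredients}\label{sec:notation}

Write $g(\theta)=G(\theta,f(\cos\theta))$, where $G(\theta,a)$ is the polar angle
of the point $(\cos\theta+a,\sin\theta)$. We have
\[
  \partial_\theta G=\frac{1+a\cos\theta}{1+2a\cos\theta+a^2}\;,\qquad\qquad
  \partial_aG=-\frac{\sin\theta}{1+2a\cos\theta+a^2}\;.
\]
This gives $g'=s/r$ almost everywhere. On the rectangles $[0,\pi/2]\times[0,M]$
and $[\pi/2,\pi]\times[-M,0]$ we have $\partial_\theta G\ge(1+M)^{-2}$ and
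$\partial_aG\le0$. Hence every monotone rule is order-preserving, with
$\kappa=(1+M)^{-2}$.

Extend $g$ to an odd increasing function on $\R$ with
$g(\theta+2\pi)=g(\theta)+2\pi$, and let $h(\theta):=\theta-g(\theta)$ be the
\emph{pull}. It is $2\pi$-periodic, it is not zero almost everywhere, and
\begin{align}\label{eq:pull}
  h(\theta)\sin2\theta\ge0\;,\qquad\qquad
  \cos h=\langle u,F_v(u)\rangle=\frac{1+xf(x)}{r(x)}\ge\frac1{1+M}\;.
\end{align}

The update commutes with isometries. Under a symmetric rule we may also negate
either opinion without changing the gaps. So $\Delta_t$ is a Markov chain, and to
study one step we can fix orthonormal vectors $u,e$ and take
\begin{align}\label{eq:pair}
  u_1=u\;,\qquad u_2=\cos\alpha\cdot u+\sin\alpha\cdot e\;,\qquad
  0<\alpha\le\alpha_{\max}\;.
\end{align}
Here $\alpha_{\max}=\pi/2$ for symmetric rules and $\alpha_{\max}=\pi$ otherwise.
On this range the gap is increasing in $\alpha$ and comparable to $\alpha$. Let
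$Z_\alpha$ be the logarithm of the factor by which a uniform intervention
multiplies the gap of the pair~\eqref{eq:pair}.

We need one claim about small gaps and one about large gaps.

\begin{claim}\label{cl:local}
There is $C=C(d,f)$ such that, for all $\alpha$, we have $Z_\alpha\ge-C$ almost
surely and $\EE e^{Z_\alpha}\le C$. As $\alpha\to0$, the variables $Z_\alpha$
converge almost surely to a limit $Z_0$ distributed as
$\frac12\log\big((1+(s^2-1)\xi^2)/r^2\big)$.
\end{claim}

\begin{claim}\label{cl:middle}
For every $\eps>0$ there is $\delta>0$ such that
$\Pr[\Delta_{t+1}<\Delta_t-\delta\mid\Delta_t]>\delta$ whenever
$\Delta_t\ge\eps$.
\end{claim}

\begin{proof}[Claims~\ref{cl:local} and~\ref{cl:middle} imply
Theorem~\ref{thm:criterion}]
By Claim~\ref{cl:local}, the $Z_\alpha$ have uniformly exponential tails. So
their second moments are bounded, $\Lambda$ is finite,
$\EE Z_\alpha\to\Lambda$, and $\EE e^{\lambda Z_\alpha}\to\EE e^{\lambda Z_0}$
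for every $\lambda<1$. If $\Lambda\ne0$, choose a small $\lambda\in(-1,1)$ of the
opposite sign, so that $\EE e^{\lambda Z_0}<1$. Then there are $k<1$ and
$\eps_0>0$ with
\begin{align}\label{eq:drift}
  0<\Delta_t\le\eps_0\implies
  \EE\big[\Delta_{t+1}^\lambda\mid\Delta_t\big]\le k\Delta_t^\lambda\;.
\end{align}

Suppose that $\Lambda<0$, so $\lambda>0$. Start from a gap of at most
$2^{-1/\lambda}\eps_0$, and let $\tau$ be the first time the gap exceeds
$\eps_0$. The maximal inequality for nonnegative supermartingales gives
$\Pr[\tau=\infty]\ge1/2$. By~\eqref{eq:drift} we have
$\EE\sum_{t<\tau}\Delta_t^\lambda<\infty$, so $\Delta_t\to0$ almost surely on
$\{\tau=\infty\}$. Repeated use of Claim~\ref{cl:middle} brings any gap below
$2^{-1/\lambda}\eps_0$ with probability bounded away from zero. Therefore, the
conditional probability of $\{\Delta_t\to0\}$ given the first $T$ steps is at
least a positive constant, for every $T$. By L\'evy's zero-one law, this event
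has probability one.

It follows that the conditional means of the increments of $\log\Delta_t$ tend to
$\Lambda$. The strong law for martingale differences with bounded variances gives
$\frac1t\log\Delta_t\to\Lambda$. Finally, \eqref{eq:pull} shows that
$|\alpha_{t+1}-\alpha_t|\le2\arccos(1/(1+M))<\pi$. So in the symmetric case the
angle cannot keep jumping between neighborhoods of $0$ and $\pi$, and it converges
to one of them.

Suppose that $\Lambda>0$, and put $\nu=-\lambda$. Combining~\eqref{eq:drift} with
$Z_\alpha\ge-C$, we get
\[
  \EE\Delta_{t+1}^{-\nu}\le k\EE\Delta_t^{-\nu}+e^{C\nu}\eps_0^{-\nu}\;.
\]
Thus $\limsup_t\EE\Delta_t^{-\nu}$ is bounded independently of the initial
opinions. Markov's inequality gives the stated estimate, and Fatou's lemma gives
$\Pr[\Delta_t\to0]=0$. A positive limit of $\Delta_t$ is excluded by
Claim~\ref{cl:middle} and the conditional Borel--Cantelli lemma. Hence $\alpha_t$
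has no limit.

The third part is not used elsewhere, and we prove it in
Appendix~\ref{app:zero}.
\end{proof}

\begin{remark}\label{rem:robust}
Suppose that an influencer chooses the law of each intervention after seeing the
past, subject to having a density in $[1-\eps,1+\eps]$ relative to the uniform
law. If $\eps<1$ and $(1+\eps)k<1$, then~\eqref{eq:drift} and
Claim~\ref{cl:middle} hold conditionally on the past, with different constants.
So the first two parts of Theorem~\ref{thm:criterion} remain true, except for the
exact value of the rate.
\end{remark}

\subsection{Proof of Claim~\ref{cl:local}}

Write $u_i=\cos\theta_i\cdot v+\sin\theta_i\cdot\omega_i$ and $g_i=g(\theta_i)$.
Expanding the squares gives
\begin{align*}
  \|u_1-u_2\|^2&=4\sin^2\frac{\theta_1-\theta_2}2
     +\sin\theta_1\sin\theta_2\,\|\omega_1-\omega_2\|^2\;,\\
  \|F_v(u_1)-F_v(u_2)\|^2&=4\sin^2\frac{g_1-g_2}2
     +\sin g_1\sin g_2\,\|\omega_1-\omega_2\|^2\;.
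\end{align*}
We compare them term by term. By order preservation and~\eqref{eq:g}, distances
are multiplied by at least $\min(\kappa,1/(1+M))$. This bounds $Z_\alpha$ from
below. In the symmetric case we use it twice, through
$\sin\alpha=\frac12\|u_1-u_2\|\,\|u_1+u_2\|$.

In the other direction, $\sin g_i\le\sin\theta_i$ and
$|\theta_1-\theta_2|\le\alpha$, so the new gap is at most
\[
  \|F_v(u_1)-F_v(u_2)\|\le g(\theta_1+\alpha)-g(\theta_1-\alpha)+\alpha\;.
\]
The density of $\theta_1$ is proportional to $\sin^{d-2}\theta$, hence bounded.
The nonnegative function $g(\theta+\alpha)-g(\theta-\alpha)$ has integral
$4\pi\alpha$ over a period. This proves $\EE e^{Z_\alpha}\le C$.

Almost surely $0<\theta_1<\pi$ and $g$ is differentiable at $\theta_1$. Then $F_v$
is differentiable at $u$. Its derivative stretches the tangent direction
$(v-xu)/\sqrt{1-x^2}$ by $g'=s/r$, stretches the directions orthogonal to it by
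$\sin g/\sin\theta=1/r$, and keeps the two kinds orthogonal. The first direction
is uniform on the unit sphere of $u^\perp$ and independent of $x$. If $\xi$
denotes its inner product with $e$, then
$e^{2Z_\alpha}\to(s^2\xi^2+1-\xi^2)/r^2$.\hfill\qedsymbol

\subsection{Proof of Claim~\ref{cl:middle}}

Fix $0<\alpha\le\alpha_{\max}$. Place $v$ in the plane of $u$ and $e$, so that the
signed angles from $v$ to $u_1$ and $u_2$ are $\theta$ and $\theta+\alpha$. After
the intervention, the angle between the opinions is at most
\[
  g(\theta+\alpha)-g(\theta)=\alpha-\big(h(\theta+\alpha)-h(\theta)\big)\;.
\]
The function $h(\cdot+\alpha)-h$ has mean zero over a period. We show that it is
not zero almost everywhere. By~\eqref{eq:pull}, the second Fourier coefficient of
$h$ is nonzero, so $h$ can have period $\alpha$ only if $e^{2i\alpha}=1$, that is,
$\alpha=\pi$. This value is in our range only when $f$ is not symmetric. But if
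$h$ has period $\pi$ almost everywhere, then $g(\pi-\theta)=\pi-g(\theta)$ almost
everywhere, and $f(\cos\theta)=\sin\theta\cot g-\cos\theta$ is symmetric.

Consequently, $h(\theta+\alpha)>h(\theta)$ on a set of positive measure. Choose
$\theta$ in this set so that $\theta$ and $\theta+\alpha$ are continuity points of
$g$ outside $\pi\mathbb Z$. The new gap, as a function of the initial angle and
the intervention, is continuous at the resulting point $(\alpha,v)$. So it is
smaller than the old gap by a fixed amount on a neighborhood of that point in
$(0,\alpha_{\max}]\times S^{d-1}$. The angles with gap at least $\eps$ form a
compact set, and a finite subcover gives the claim.\hfill\qedsymbol

\section{Few topics: every monotone rule aligns opinions}
\label{sec:few}

An intervention draws some nearby opinions together and pulls others apart, and a
steep rule can pull them apart by an arbitrarily large factor. In low dimension
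the first effect always wins.

\begin{theorem}\label{thm:few}
Suppose that $f$ is monotone and $2\le d\le5$, or that $f$ is order-preserving
and $2\le d\le3$. Then, for any $u\in S^{d-1}$ and uniform $v$,
\[
  \Lambda_d(f)\le-\frac1{12}\EE\|F_v(u)-u\|^2<0\;.
\]
\end{theorem}

Together with Theorem~\ref{thm:criterion}, this proves the first part of
Theorem~\ref{thm:main}.

\subsection{Notation and main ingredients}

Put $m:=d-1$. For a number $s>0$ let
\[
  \phi_m(s):=\frac12\EE\log\big(1+(s^2-1)\xi^2\big)\;,\qquad\qquad
  \psi_m(s):=\phi_m(s)-\frac{s-1}m\;.
\]
Since $\EE\xi^2=1/m$, we have $\psi_m(1)=\psi_m'(1)=0$. We also convert the
agreement with $v$ before and after the update into probabilities
$P:=\cos^2(\theta/2)=(1+x)/2$ and $Q:=\cos^2(g/2)$, and consider their relative
entropy
\[
  D:=P\log\frac PQ+(1-P)\log\frac{1-P}{1-Q}\;.
\]

The first claim separates $\Lambda_d(f)$ into a distortion term and an entropy
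term. The other two bound these terms.

\begin{claim}\label{cl:identity}
For every $d\ge2$ and every order-preserving rule,
\[
  \Lambda_d(f)\le\EE\psi_m(s)-\EE D\;.
\]
Equality holds if $f$ is Lipschitz.
\end{claim}

\begin{claim}\label{cl:entropy}
$D\ge(1-\cos h)/2$.
\end{claim}

\begin{claim}\label{cl:psi}
If $m\in\{1,2\}$, then $\psi_m(s)\le0$ for all $s>0$. If $m\in\{3,4\}$, then
$\psi_m(s)\le\max(1-s,0)/3$.
\end{claim}

\begin{proof}[Claims~\ref{cl:identity}--\ref{cl:psi} imply Theorem~\ref{thm:few}]
If $f$ is monotone, then $f'\ge0$, and~\eqref{eq:Lambda} and~\eqref{eq:pull} give
$s\ge\cos h$. This is where monotonicity enters: an intervention can make $s$
small only at opinions that it moves by a large angle. Under either hypothesis of
the theorem we therefore have $\psi_m(s)\le(1-\cos h)/3$ almost everywhere. Hence
\[
  \Lambda_d(f)\le\Big(\frac13-\frac12\Big)\EE(1-\cos h)
  =-\frac1{12}\EE\|F_v(u)-u\|^2\;.
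\]
The right side is negative because $h$ is not zero almost everywhere.
\end{proof}

\subsection{Proofs of Claims~\ref{cl:identity} and~\ref{cl:entropy}}

We measure the displacement of an opinion in the Mercator coordinate
$\log\cot(\theta/2)$. For $0<\theta<\pi$ let
\[
  w:=\log\cot\frac g2-\log\cot\frac\theta2\;.
\]
By~\eqref{eq:g} and the half-angle formulas,
\begin{align}\label{eq:w}
  e^w=\frac{r+x+f}{1+x}\;,\qquad\qquad e^{-w}=\frac{r-x-f}{1-x}\;.
\end{align}
Using the first formula for $x\ge0$ and the second for $x\le0$, we see that
$|w|\le\log(1+2M)$. We also get $r=\cosh w+x\sinh w$. Next, from
$r=\sin\theta/\sin g$ and the definition of $w$,
\[
  \log r=\frac12\log\frac PQ+\frac12\log\frac{1-P}{1-Q}\;,\qquad
  w=-\frac12\log\frac PQ+\frac12\log\frac{1-P}{1-Q}\;.
\]
As $P=(1+x)/2$, it follows that
\begin{align}\label{eq:D}
  D=\log r-xw=\log(\cosh w+x\sinh w)-xw\;.
\end{align}

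The derivative of $w$ in $\theta$ is almost everywhere
$1/\sin\theta-g'/\sin g=(1-s)/\sin\theta$. Since $\log\cot(g/2)$ is decreasing,
the singular part of the measure $dw$ is nonpositive, and it vanishes for
Lipschitz $f$. Integration by parts now gives
\[
  -m\int_0^\pi w\cos\theta\sin^{m-1}\theta\,d\theta
  =\int_{(0,\pi)}\sin^m\theta\,dw
  \le\int_0^\pi(1-s)\sin^{m-1}\theta\,d\theta\;.
\]
To justify this, integrate over compact subintervals and pass to the limit. The
boundary terms vanish because $w$ is bounded, and $s=rg'$ is integrable. The
density of $\theta$ is proportional to $\sin^{m-1}\theta$, so we have shown that
$\EE[s-1]/m\le\EE[xw]$. By~\eqref{eq:D},
\[
  \Lambda_d(f)=\EE\psi_m(s)+\frac{\EE[s-1]}m-\EE\log r
  \le\EE\psi_m(s)-\EE D\;,
\]
with equality for Lipschitz $f$. This is Claim~\ref{cl:identity}.

For Claim~\ref{cl:entropy}, Jensen's inequality gives
\[
  D\ge-2\log\Big(\sqrt{PQ}+\sqrt{(1-P)(1-Q)}\Big)
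  =-\log\cos^2\frac h2\ge\sin^2\frac h2=\frac{1-\cos h}2\;,
\]
as required.\hfill\qedsymbol

\subsection{Proof of Claim~\ref{cl:psi}}

For $m=1$ we have $\phi_1(s)=\log s\le s-1$. In general,
\begin{align}\label{eq:phiprime}
  \phi_m'(s)=\EE\frac{s\xi^2}{1+(s^2-1)\xi^2}\;.
\end{align}
Let
$I_j:=\frac1\pi\int_0^\pi\cos^{2j}\beta\,/(1+(s^2-1)\cos^2\beta)\,d\beta$.
The standard integral $I_0=1/s$, together with $I_0+(s^2-1)I_1=1$ and
$I_1+(s^2-1)I_2=1/2$, yields
\[
  I_1=\frac1{s(1+s)}\;,\qquad\qquad I_2=\frac{s+2}{2s(1+s)^2}\;.
\]
If $\xi=\cos\beta$, then $\beta$ has density $1/\pi$ for $m=2$ and
$(2/\pi)\sin^2\beta$ for $m=4$. Therefore,
\begin{align}\label{eq:phi4}
  \phi_2'(s)=sI_1=\frac1{1+s}\;,\qquad\qquad
  \phi_4'(s)=2s(I_1-I_2)=\frac s{(1+s)^2}\le\frac14\;.
\end{align}
Thus $\phi_2$ is concave, and $\psi_2\le0$ everywhere. Also, $\psi_4(s)\le0$ for
$s\ge1$.

For $m=3$ we compare with $m=4$. By~\eqref{eq:phiprime}, $m\phi_m'(s)$ is the mean
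of $s/(1+(s^2-1)b)$, where $b$ has the size-biased law of $\xi^2$, namely
$\mathrm{Beta}(3/2,(m-1)/2)$. This law is stochastically larger for $m=3$ than for
$m=4$, as the ratio of the densities is monotone. For $s\ge1$ the integrand is
nonincreasing in $b$. So $3\phi_3'(s)\le4\phi_4'(s)\le1$, and $\psi_3(s)\le0$ for
$s\ge1$.

Finally, for $s<1$ we have $\phi_m(s)\le0$, and hence
$\psi_m(s)\le(1-s)/m$.\hfill\qedsymbol

\section{Beyond the threshold: polarization can fail}
\label{sec:six}

We now show that both ranges of dimensions in Theorem~\ref{thm:few} are optimal.

\subsection{Monotone rules on six or more topics}

\begin{proposition}\label{prop:weak}
Fix $d\ge2$ and a Lipschitz rule $f$. For small $\eta>0$ the rule $\eta f$ is
order-preserving, and
\begin{align}\label{eq:weak}
  \Lambda_d(\eta f)=\frac{\eta^2}2\left(
  \frac{d-5}{d^2-1}\EE\big[(1-x^2)^2f'(x)^2\big]-\EE\big[(1-x^2)f(x)^2\big]
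  \right)+O(\eta^3)\;.
\end{align}
\end{proposition}

\begin{proof}
For the rule $\eta f$, formulas~\eqref{eq:Lambda} and~\eqref{eq:w} give
$s=1+\eta(1-x^2)f'+O(\eta^2)$ and $w=\eta f+O(\eta^2)$, uniformly in $x$. In
particular $g$ is Lipschitz with $g'=1+O(\eta)$. By~\eqref{eq:D},
$D=\frac12(1-x^2)w^2+O(|w|^3)$. By~\eqref{eq:phiprime},
\[
  \psi_m''(1)=\EE\xi^2-2\EE\xi^4=\frac1m-\frac6{m(m+2)}=\frac{d-5}{d^2-1}\;.
\]
Substitute these into the equality case of Claim~\ref{cl:identity}.
\end{proof}

\begin{corollary}\label{cor:power}
Let $p>1$ and $d\ne d_p$, with $d_p$ as in~\eqref{eq:dp}. For all $\eta$ small
enough in terms of $p$ and $d$, the number $\Lambda_d(f_{p,\eta})$ has the sign of
$d-d_p$.
\end{corollary}

\begin{proof}
Since $x^2$ has law $\mathrm{Beta}(1/2,(d-1)/2)$,
\[
  \frac{\EE\big[(1-x^2)^2|x|^{2p-2}\big]}{\EE\big[(1-x^2)|x|^{2p}\big]}
  =\frac{d+1}{2p-1}\;.
\]
So the bracket in~\eqref{eq:weak} has the sign of
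$(d-5)p^2-(d-1)(2p-1)=(d-1)(p-1)^2-4p^2$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
Proposition~\ref{prop:uniform}, proved independently in the next section, gives
$d_0$ such that $\Lambda_d(f_{11,\eta})>0$ for all $d>d_0$ and $\eta\le1$. Since
$d_{11}=5.84$, Corollary~\ref{cor:power} gives $\eta_0\in(0,1]$ such that the same
holds for $6\le d\le d_0$ and $\eta\le\eta_0$. Now apply
Theorem~\ref{thm:criterion}.
\end{proof}

\begin{remark}
A small ripple on the linear rule can have the same effect. Take
$f(x)=x+\frac aN\sin Nx$ with $0<a\le1$, which is symmetric and monotone. As
$N\to\infty$, the bracket in~\eqref{eq:weak} tends to
$\big((d-5)a^2/2-4\big)/(d(d+2))$. So if $(d-5)a^2>8$, then $\eta f$ does not
polarize when $N$ is large and $\eta$ is then taken small.
\end{remark}

\subsection{Order-preserving rules on four or five topics}

For $d\le5$ the bracket in~\eqref{eq:weak} is negative for every Lipschitz rule,
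monotone or not. One might guess from this that monotonicity can be dropped from
Theorem~\ref{thm:few}. It cannot.

\begin{proposition}\label{prop:three}
For $d\in\{4,5\}$ there is a symmetric, Lipschitz, order-preserving rule with
$\Lambda_d(f)>0$. Consequently, all symmetric order-preserving rules polarize in
dimension $d\ge2$ if and only if $d\le3$.
\end{proposition}

\begin{proof}
There is $s_0\in(0,1)$ with $\psi_m(s_0)>0$. For $m=4$ this follows
from~\eqref{eq:phi4}, which shows that $\psi_4$ is strictly decreasing. For $m=3$
the variable $\xi$ is uniform on $[-1,1]$, and $\psi_3(0+)=\log2-2/3>0$. Since
$\psi_m(1+\eps)=O(\eps^2)$, we can fix $\eps>0$ such that
\[
  \gamma:=\frac{(1-s_0)\psi_m(1+\eps)+\eps\psi_m(s_0)}{1-s_0+\eps}>0\;.
\]

We specify a rule by giving $w$ as a function of $z=\log\cot(\theta/2)$. In this
variable $s=1+dw/dz$. Let $w$ be odd and zero outside $1\le|z|\le2$. On $[1,2]$
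let it consist of $N$ equal teeth, each rising from zero with slope $\eps$ and
returning to zero with slope $s_0-1$. The corresponding function
$f=\sin\theta\cot g-\cos\theta$ is odd and Lipschitz, and satisfies $xf(x)\ge0$.
It is order-preserving because $s\ge s_0$.

As $N\to\infty$ we have $w\to0$ uniformly, so $\EE D\to0$ by~\eqref{eq:D}. Since
$z$ has a continuous density, $\EE\psi_m(s)\to\gamma\Pr[1\le|z|\le2]>0$. By
Claim~\ref{cl:identity}, $\Lambda_d(f)>0$ for large $N$. The last statement
follows from Theorems~\ref{thm:main}, \ref{thm:criterion} and~\ref{thm:few}.
\end{proof}

\section{Many topics: nonlinear responses decorrelate opinions}
\label{sec:many}

A positive value of $\Lambda_d(f)$ leaves open the possibility that opinions
remain strongly correlated. We now show that in high dimension the correlation
can disappear.

\begin{theorem}\label{thm:many}
Consider either of the following settings.
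\begin{enumerate}
\item[(a)] The rule is $f(x)=\sigma(\sqrt d\,x)/\sqrt d$, where $\sigma:\R\to\R$ is
a fixed odd nondecreasing $C^1$ function that has bounded derivative and is not
linear.
\item[(b)] The rule $f$ is fixed, odd, continuous and monotone. It is $C^1$ on
$(0,1]$, and $f'(x)/x^{p-1}\to\eta p$ as $x\downarrow0$ for some $\eta>0$ and
$p\in(0,1)\cup(1,\infty)$.
\end{enumerate}
Then $\Lambda_d(f)>0$ for all large $d$. Moreover, there are numbers
$\eps_d\to0$ such that any two initial opinions that are not equal or opposite
satisfy
\begin{align}\label{eq:decorrelate}
  \limsup_{T\to\infty}\frac1T\sum_{t=1}^T
  \EE\big\langle u_1^{(t)},u_2^{(t)}\big\rangle^2\le\eps_d\;.
\end{align}
\end{theorem}

With Remark~\ref{rem:known} and Theorem~\ref{thm:criterion}, this gives:

\begin{corollary}
For every $\eta>0$, the power rule $f_{p,\eta}$ polarizes in all dimensions if
and only if $p\in\{0,1\}$.
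\end{corollary}

For $p>1$ the bound has the same order $1/d$ as for two independent uniform
opinions.

\begin{proposition}\label{prop:uniform}
For every $p>1$ there is $C_p$ such that, for all $0<\eta\le1$, the rule
$f_{p,\eta}$ satisfies~\eqref{eq:decorrelate} with $\eps_d=C_p/d$, and
$\Lambda_d(f_{p,\eta})>0$ for $d>C_p$.
\end{proposition}

Some nonlinearity at the scale $1/\sqrt d$ is needed. A fixed smooth rule with
positive slope at zero eventually behaves like the linear one.

\begin{proposition}\label{prop:smooth}
Let $f\in C^3[-1,1]$ be an odd monotone rule with $f'(0)=\eta>0$. Then
$d^2\Lambda_d(f)\to-(2\eta+\eta^2)^2/2$, so $f$ polarizes for all large $d$.
\end{proposition}

In particular, an odd monotone real-analytic rule polarizes for all large $d$ if
$f'(0)>0$, and for no large $d$ if $f'(0)=0$.

\subsection{The drift of the gap}

Let $f$ be odd and monotone. Consider the pair~\eqref{eq:pair} with
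$0<\alpha\le\pi/2$, and put $\Gamma_d(\alpha):=2\EE Z_\alpha$. We know that
$\Gamma_d(\alpha)\to2\Lambda_d(f)$ as $\alpha\to0$. Extend $\Gamma_d$ by
$\Gamma_d(\pi-\alpha)=\Gamma_d(\alpha)$. Since $\log\Delta_t\le0$, telescoping
gives
\begin{align}\label{eq:telescope}
  \sum_{t=1}^T\EE\Gamma_d(\alpha_t)\le-2\log\Delta_1\;.
\end{align}
We will show that $\Gamma_d$ is positive except near $\alpha=\pi/2$, where it is
at worst slightly negative. Then~\eqref{eq:telescope} forces the angle to spend
most of its time near $\pi/2$.

Write $q=\cos\alpha$, $x_i=\langle u_i,v\rangle$, $x=x_1$,
$y=\langle e,v\rangle$, $R^2=x^2+y^2$ and $f_i=f(x_i)$. Let
\[
  \zeta:=\frac{f_2-qf_1}{\sin\alpha}\;,\qquad
  A:=xf_1+y\zeta\;,\qquad B:=f_1^2+\zeta^2\;.
\]

\begin{claim}\label{cl:formula}
We have $A\ge0$, $\EE A=2\EE[xf(x)]$ and
\begin{align}\label{eq:Gamma}
  \Gamma_d(\alpha)=\EE\log\big((1+A)^2+(1-R^2)B\big)
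  -2\EE\log\big(1+2xf(x)+f(x)^2\big)\;.
\end{align}
\end{claim}

\begin{proof}
Let $\uhat_i=u_i+f_iv$ and $v=xu+ye+v^\perp$. Then
$\uhat_2-q\uhat_1=\sin\alpha\cdot(e+\zeta v)$, so
\[
  \frac{\uhat_1\wedge\uhat_2}{\sin\alpha}=(u+f_1v)\wedge(e+\zeta v)
  =(1+A)\,u\wedge e+(\zeta u-f_1e)\wedge v^\perp\;.
\]
The squared norm of the right side is $(1+A)^2+(1-R^2)B$. The new gap is
$\|\uhat_1\wedge\uhat_2\|/(r(x_1)r(x_2))$, and~\eqref{eq:Gamma} follows.
Substituting $y=(x_2-qx_1)/\sin\alpha$, we find
\[
  (1-q^2)A=\frac{1+q}2(x_1-x_2)(f_1-f_2)+\frac{1-q}2(x_1+x_2)(f_1+f_2)\;,
\]
which is nonnegative for odd monotone $f$. By isotropy,
$\EE[f_iv]=\EE[xf(x)]\,u_i$. Taking inner products with $e$ gives
$\EE[y\zeta]=\EE[xf(x)]$.
\end{proof}

We treat both settings of Theorem~\ref{thm:many} at once. Put $p:=1$ in~(a), and
$\sigma(z):=\eta\sgn(z)|z|^p$ in~(b). In both cases there is $L$, independent of
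$d$, with $|f(x)|\le L|x|^p$ and $|f'(x)|\le L|x|^{p-1}$ for $x\ne0$. Recall that
for fixed $a>0$, both $\EE|x|^a$ and $\EE R^a$ have order $d^{-a/2}$.

\begin{claim}\label{cl:lower}
If $p\ge1$, then
\begin{align}\label{eq:lower1}
  \Gamma_d(\alpha)\ge\EE B-2\EE f(x)^2-O_p\big((L^2+L^4)d^{-p-1}\big)\;.
\end{align}
For every $p>0$, uniformly in $\alpha$,
\begin{align}\label{eq:lower2}
  \Gamma_d(\alpha)\ge\EE\log\big(1+(1-R^2)B\big)-2\EE f(x)^2-o(d^{-p})\;.
\end{align}
\end{claim}

\begin{proof}
The subtracted term in~\eqref{eq:Gamma} is at most $4\EE[xf]+2\EE f^2$.

Let $p\ge1$. We have $|x_i|\le R$ and $|x_2-x_1|\le\sqrt2R\sin\alpha$, so
\begin{align}\label{eq:zeta}
  \zeta=\frac{f_2-f_1}{\sin\alpha}+f_1\tan\frac\alpha2
\end{align}
is $O(LR^p)$. Hence $S:=2A+(1-R^2)B$ is nonnegative and
$O((L+L^2)R^{p+1})$. The first logarithm in~\eqref{eq:Gamma} is at least
$S-S^2/2$. Now $2\EE A$ cancels $4\EE[xf]$ exactly, while $\EE[R^2B]$ and
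$\EE S^2$ go into the error term. This proves~\eqref{eq:lower1}, which
implies~\eqref{eq:lower2}.

If $p<1$, then $\EE[xf]=O(d^{-(p+1)/2})=o(d^{-p})$, and~\eqref{eq:lower2} follows
from $A\ge0$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:uniform} and Theorem~\ref{thm:many}}

Let $X_1,X_2,\ldots$ be independent standard Gaussians. Take $u$ and $e$ to be the
first two basis vectors, and $v$ proportional to $(X_1,\ldots,X_d)$. Then
$\sqrt d\,(x,y)\to(X_1,X_2)$ almost surely. Put $V:=\EE\sigma(X_1)^2$ and
\[
  K(q):=\frac1V\EE\Big[\sigma(X_1)\,\sigma\big(qX_1+\sqrt{1-q^2}\,X_2\big)\Big]\;.
\]
The Hermite expansion of $\sigma$ gives $K(q)=\sum_{j\text{ odd}}c_jq^j$, with
$c_j\ge0$ and $\sum_jc_j=1$. Since $\sigma$ is not linear, $c_1<1$. For
$0\le q\le1$ we get $q-K(q)\ge(1-c_1)(q-q^3)$.

Let $B_\infty$ be the expression $B=(f_1^2+f_2^2-2qf_1f_2)/(1-q^2)$ with $f$
replaced by $\sigma$ and $(x,y)$ replaced by $(X_1,X_2)$. Then
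\begin{align}\label{eq:gauss}
  \EE B_\infty-2V=2V\,\frac{q(q-K(q))}{1-q^2}\ge2V(1-c_1)q^2\;.
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
The rule is homogeneous, and the length of a Gaussian vector is independent of its
direction. So $\EE B/\EE f(x)^2=\EE B_\infty/V$ in every dimension. The
coefficient $c_1$ depends only on $p$, and we can take $L=\eta p$. For
$\eta\le1$, \eqref{eq:lower1} and~\eqref{eq:gauss} give
\[
  \Gamma_d(\alpha)\ge2(1-c_1)\EE\big[f(x)^2\big]
  \Big(\cos^2\alpha-\frac{C_p}d\Big)\;.
\]
Letting $\alpha\to0$ proves the statement about $\Lambda_d$, and substituting
into~\eqref{eq:telescope} proves the other one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $d\to\infty$ along any subsequence, and let $\beta_d\in(0,\pi/2]$ be angles
converging to some $\beta$. We claim that
\begin{align}\label{eq:liminf}
  \liminf d^p\,\Gamma_d(\beta_d)\ge0\;,\qquad
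  \text{with strict inequality if }\beta<\pi/2\;.
\end{align}
The functions $d^{p/2}f(z/\sqrt d)$ converge to $\sigma(z)$ together with their
derivatives, locally uniformly in $z\ne0$. By uniform integrability,
$d^p\EE f(x)^2\to V$.

If $\beta>0$, then $d^p\log(1+(1-R^2)B)\to B_\infty$ almost surely, with
$q=\cos\beta$. So~\eqref{eq:liminf} follows from~\eqref{eq:lower2}, Fatou's lemma
and~\eqref{eq:gauss}. If $\beta=0$, then~\eqref{eq:zeta} and the mean value
theorem give $d^{p/2}\zeta\to\sigma'(X_1)X_2$ almost surely. The same argument
bounds the lower limit from below by $\EE\sigma'(X_1)^2-V$. This is positive,
possibly infinite, since equality in the Gaussian Poincar\'e inequality holds only
for affine functions. Thus~\eqref{eq:liminf} is proved.

By compactness, \eqref{eq:liminf} has two consequences. First, there are
$\delta_d\ge0$ with $\delta_d\to0$ and $d^p\Gamma_d\ge-\delta_d$ everywhere.
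Second, for each $\eps\in(0,1)$ there is $c>0$ such that, for all large $d$, we
have $d^p\Gamma_d(\alpha)\ge c$ whenever $|\cos\alpha|\ge\eps$. Letting
$\alpha\to0$ gives $\Lambda_d(f)>0$. By~\eqref{eq:telescope},
\[
  \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\big[|\cos\alpha_t|\ge\eps\big]
  \le\frac{\delta_d}c\;.
\]
So the left side of~\eqref{eq:decorrelate} is at most $\eps^2+\delta_d/c$ for all
large $d$, regardless of the initial opinions. As $\eps$ is arbitrary, we are
done.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:smooth}}

Let $\alpha\to0$ in~\eqref{eq:Gamma}. By bounded convergence, $2\Lambda_d(f)$
equals its right side with $\zeta=yf'(x)$. Write $f(x)=\eta x+bx^3+o(x^3)$, so
that $f'(x)=\eta+3bx^2+o(x^2)$, and let $c=2\eta+\eta^2$. Then
\begin{align*}
  (1+A)^2+(1-R^2)B&=1+cR^2+2(1+\eta)b\,(x^4+3x^2y^2)+o(R^4)\;,\\
  1+2xf+f^2&=1+cx^2+2(1+\eta)b\,x^4+o(x^4)\;.
\end{align*}
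Take logarithms and expectations. For every $\eps>0$ the remainders are at most
$\eps R^4+O_\eps(R^6)$ in absolute value, so they contribute $o(d^{-2})$. The
quadratic terms cancel, and so do the terms with $b$, because
$\EE x^4=3\EE[x^2y^2]$. What remains is
\[
  2\Lambda_d(f)=-\frac{c^2}2\big(\EE R^4-2\EE x^4\big)+o(d^{-2})
  =-\frac{c^2}{d(d+2)}+o(d^{-2})\;,
\]
which proves the proposition.\hfill\qedsymbol

\appendix

\section{Proof of the third part of Theorem~\ref{thm:criterion}}
\label{app:zero}

Let $f\in C^2[-1,1]$ be order-preserving with $\Lambda_d(f)=0$. The maps $F_v$
have uniformly bounded first and second derivatives, and they shrink distances by
at most a constant factor. So the $Z_\alpha$ are uniformly bounded, and
$Z_\alpha=Z_0+O(\alpha)$ uniformly in $v$.

The proof of Theorem~\ref{thm:few} does not use the present statement, and it
shows that $d\ge4$. In particular $\xi^2$ is not constant. If $Z_0=0$ almost
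surely, then $s=r=1$ almost everywhere, which would make $f$ zero almost
everywhere. Therefore $\EE Z_0^2>0$ and $\EE e^{Z_0/2}>1$.

Let $Y_t:=-\log\Delta_t\ge0$ and $H(y):=y+e^{-y/2}$, which is increasing on
$[0,\infty)$. Given $Y_t=y$, the increment of $Y_t$ has mean $O(e^{-y})$. Hence,
as $y\to\infty$,
\begin{align*}
  \EE\big[\sqrt{Y_{t+1}}\mid Y_t=y\big]-\sqrt y
    &=-\frac{\EE Z_0^2+o(1)}{8y^{3/2}}\;,\\
  \EE\big[H(Y_{t+1})\mid Y_t=y\big]-H(y)
    &=e^{-y/2}\big(\EE e^{Z_0/2}-1+o(1)\big)\;.
\end{align*}
Fix $y_0$ such that the first expression is negative and the second is positive
for $y\ge y_0$.

Started at any time and stopped when $Y_t<y_0$, the process $\sqrt{Y_t}$ is a
nonnegative supermartingale. So $\Pr[Y_t\to\infty]=0$. As before,
Claim~\ref{cl:middle} excludes a positive limit of the gap, and $\alpha_t$ has no
limit.

Now suppose that $\frac1T\sum_{t\le T}\EE\Delta_t$ does not tend to zero. The gap
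is a Feller chain on $[0,1]$, so a subsequential limit of its time-averaged laws
is a stationary law that charges $(0,1]$. Both $\{0\}$ and $(0,1]$ are invariant.
By restriction, we obtain a stationary version of $Y_t$ with finite values. Choose
$\ell\ge y_0$ with $\Pr[Y_1\le\ell]>0$, and put
$W_t:=\max(H(Y_t)-H(\ell),0)$.

The increment $W_2-W_1$ is bounded. Its conditional mean given $Y_1$ is
nonnegative: this follows from the choice of $y_0$ if $Y_1>\ell$, and from
$W_1=0$ otherwise. On the other hand, stationarity gives
$\EE[\min(W_2,N)-\min(W_1,N)]=0$ for every $N$, so $\EE[W_2-W_1]=0$ by dominated
convergence. The conditional mean therefore vanishes almost surely, and
$Y_1\le\ell$ implies $Y_2\le\ell$. By stationarity, almost surely on
$\{Y_1\le\ell\}$ we have $Y_t\le\ell$ for all $t$. This contradicts
Claim~\ref{cl:middle}.\hfill\qedsymbol

\end{document}
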